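# A Polynomial-Time Approximation Scheme for Non-Stationary Bandits with Poisson Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $K$-armed bandit in which each arm is on or off, is redrawn at the arrivals of its own Poisson process, and is observed only when played. This restless bandit is the standard model for selecting among wireless links that suffer blockages. For arbitrary known arm statistics, the best polynomial-time guarantee known to us is one half of the optimal long-run reward, due to Guha, Munagala and Shi (2010). We propose multi-scale planning (MSP), which earns a fraction $1-\epsilon$ of the optimum for every $\epsilon>0$. Its running time is a function of $\epsilon$ times a fixed polynomial in the input length. No restriction is placed on the rewards, the on-probabilities or the change rates. We also prove that computing the optimum exactly is NP-hard. As a case-study, we apply both results to radio access technique (RAT) selection with any number of links.

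## 1 Introduction

In a multi-armed bandit, a player repeatedly selects an arm and sees only the outcome of that arm. When the arms change over time, old observations lose their value and exploration can never stop.

Ghatak [1] models such changes by a Poisson process and uses the model to choose between two radio bands that alternate between clear and blocked states. The analysis of more than two candidates is left open there. When changes arrive at a positive rate, the regret against a player who sees every state is in general linear. The natural target is therefore the largest long-run reward that a causal policy can earn. We ask how closely an efficient policy can approach this target when there are many dissimilar arms.

**Related Work:** One line of work bounds the regret in terms of the number of changes [2]–[4]. These bounds are linear in time when the change rate is positive. A second line competes with a player who knows the statistics, and either assumes that this player's optimal policy can be computed [5], [6], or replaces it by the myopic policy [7].

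Computing the optimal policy is a restless bandit problem [8], and such problems are PSPACE-hard in general [9]. For two-state arms, the myopic policy is optimal when the arms are identical and positively correlated [10], and Whittle's index has a closed form [11]. For dissimilar arms the problem is called *Feedback MAB*. Guha and Munagala [12] gave a constant-factor approximation, and Guha, Munagala and Shi [13] improved the factor to $2+\epsilon$. To the best of our knowledge, this is the best previous guarantee. Its proof compares a policy with Whittle's relaxation, which can exceed the optimum by a constant factor [13], so that approach cannot reach $1+\epsilon$.

Approximation schemes exist for recharging bandits [14], whose mean payoffs depend only on the time since the last play, and for some finite stochastic programs [15], [16]. We borrow the use of non-adaptive blocks from [15], [16], the shifting technique from [17], and the randomly shifted grid from [18]. Our hardness proof adapts an idea from periodic scheduling [19].

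### 1.1 Contributions and Organization

- We define MSP in Section 2. It sorts the arms into levels of time scale. Each level passes one function to the next: the reward it can earn while leaving a given fraction of the slots unused.
- In Section 3 we prove that MSP is an efficient polynomial-time approximation scheme (Theorem 1). There are only $O(\log K)$ levels, so each needs only inverse-polylogarithmic accuracy. At that accuracy a level reduces to a decision process with $\exp((\log\log K)^{O(1)})$ states.
- In Section 4 we apply the result to RAT selection and show that exact optimization is NP-hard (Theorem 2).

Our setting is that of [13]. Unlike in [1], the arms change independently, their statistics are known, and a play reveals the state exactly.

## 2 The $K$-Armed Bandit Setting

There are $K$ independent arms. Arm $i$ has a state $X_i(t)\in\{0,1\}$, off or on, and a Poisson clock of rate $\lambda_i\in(0,\infty]$. If the clock rings between slots $t-1$ and $t$, the arm is *refreshed* at $t$, and $X_i(t)$ is a new Bernoulli$(p_i)$ variable. Otherwise $X_i(t)=X_i(t-1)$. The slots from one refresh up to the next form a *segment*, whose *age* is the time since that refresh. The processes are stationary and indexed by all integers.

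In each slot $t\ge1$, the player plays one arm or idles. Playing arm $i$ reveals $X_i(t)$ and pays $r_iX_i(t)$. The input consists of the positive rationals $r_i$, $p_i$ and $1-e^{-\lambda_i}$.

**Objective:** The benchmark is
$$\mathrm{OPT}=\sup_\pi\ \limsup_{T\to\infty}\frac1T\,\mathbb E_\pi[\text{reward in slots }1,\dots,T],$$
where $\pi$ ranges over all randomized causal policies.

**Constants:** Fix $\epsilon\le1/100$ with $1/\epsilon$ a power of two. The letter $C$ denotes constants that depend only on $\epsilon$, and constants in $O(\cdot)$ are absolute. Let $\ell$ be the least power of two with $\ell\ge\max\{\log_2K,\ell_0\}$, where $\ell_0=\ell_0(\epsilon)$ is large enough for the inequalities below. Put
$$\delta=\ell^{-2},\quad n=\ell^{10},\quad B=\ell^{22/\epsilon},\quad R=B^3,\quad \eta=B^{-7},\quad A=10\ln B,\quad \gamma=\epsilon/A .$$
Let $N$ be the least power of two with $N\ge2A/\epsilon^2$, and let $G=Nn^2$. Note that $N\le C\log\ell$. Write $\mathcal X=\{0,\delta,2\delta,\dots,1\}$.

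**Levels:** We have $\max_ir_ip_i\le\mathrm{OPT}\le\sum_ir_ip_i$. The algorithm tries each *scale* $2^k\max_ir_ip_i$, $0\le k\le\ell$, and divides the rewards by it. A scale is *correct* if afterwards $1/2\le\mathrm{OPT}\le1$. Arms with $r_i<\epsilon$ or $r_ip_i<\epsilon/K$ are deleted.

Let $d_i$ be the largest power of two not exceeding $\max\{1,\epsilon/\lambda_i\}$. Then
$$\lambda_id_i>\epsilon/2,\qquad\text{and}\qquad\lambda_id_i\le\epsilon\ \text{ unless } d_i=1. \tag{1}$$

The algorithm also tries each *offset* $b\in\{1,\dots,1/\epsilon\}$. For $j\ge1$, set
$$D_j=G^{\,b+1+(j-1)/\epsilon},\qquad h_j=D_j/n,\qquad F_{j-1}=D_j/n^2,$$
and set $h_0=1$. Arms with $D_j/G\le d_i<D_j$ for some $j$ are deleted. Different offsets delete disjoint sets.

Let $J$ be the least index with $F_J\ge K/\epsilon$. Then $J<\ell$ and $F_J\le BK/\epsilon$. Level 0 contains the remaining arms with $d_i<D_1$. For $1\le j\le J$, level $j$ contains those with $D_j\le d_i<D_{j+1}$. A *period* of level $j$ has $F_j$ slots, and $2F_j/h_j\le B$.

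All slower arms are called *static*. Let $W$ be the maximum of $r_iX_i$ over the static arms, with $W=0$ if there are none.

**Types:** We round the parameters of each non-static arm. Let $\lfloor y\rfloor_\epsilon$ be the largest number $2^k(1+\epsilon l)\le y$ with integers $k$ and $0\le l<1/\epsilon$.

- An arm is *ordinary* if $r_i\le R$. Put $r=\lfloor r_i\rfloor_\epsilon$ and $u=p=\lfloor(1-\epsilon)p_i\rfloor_\epsilon$.
- An arm is *rich* if $r_i>R$. Put $r=r_i$, $u=\lfloor(1-\epsilon)r_ip_i\rfloor_\epsilon$ and $p=u/r_i$.

We call $u$ the *weight*. In both cases $(1-2\epsilon)p_i\le p\le(1-\epsilon)p_i$.

Put $d=d_i$ and $f=Nd$. If $\lambda_i>A$, put $\kappa=1$ and $\theta=\infty$. Otherwise choose $\kappa=1-e^{-\theta}$ from a fixed set of $C\log^2\ell$ rationals so that
$$(1+\gamma)\lambda_id\le\theta\le(1+2\gamma)\lambda_id. \tag{2}$$

The *type* of an arm is $(d,\kappa,r,u)$ if it is ordinary and $(d,\kappa,u)$ if it is rich. Each level has at most $C\ell\log^4\ell\le\ell^2$ types.

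A type with $m$ arms has *mass* $\min\{m,f\}\,u$. An ordinary type of level $j\ge1$ is *abundant* if its mass exceeds $\ell^5$. We reject the scale and offset if a rich type has mass above $B$. Since $f\le B$ at level 0, every non-abundant type then has mass at most $B$.

**The block instance:** For each non-static arm, cut time into *epochs* of $d$ slots and *frames* of $N$ epochs. The frame length $f$ divides the period of the arm's level.

The corresponding *block arm* pays $r$ when on and is constant during each epoch. At the start of an epoch it is refreshed, with probability $\kappa$, to a Bernoulli$(p)$ value. Otherwise it keeps its previous value, which is taken to be 0 in the first epoch of a frame. Frames are thus independent, and the on-probability always lies in $[\kappa p,p]$.

The *block instance* consists of these arms, except that each abundant type is replaced by one *sure arm*. A sure arm has value $r$ and is on in every epoch except the first of each frame.

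Let $F_j\Phi_j(x)$ be the largest expected reward from levels $0,\dots,j$ of this instance in one period, subject to an expected number of idle slots of at least $xF_j$. The function $\Phi_j$ is concave and non-increasing on $[0,1]$.

**Units:** Fix a level $j$ and write $h=h_j$. Retain $\min\{m,2f\}$ arms of each non-abundant type. Let $s$ be the largest power of two with
$$s\le\max\{1,\min\{\eta h,\eta/u\}\}.$$
Divide the retained arms into *bundles* of $s$ arms and discard the remainder. Discard the whole type if the weight that is left is below $\eta$. Less than $2\eta$ of retained weight is discarded per type.

Since $s>\min\{\eta h,\eta/u\}/2$, a type has at most $4B/\eta$ bundles. Hence a level has at most $B^9$ bundles, and $B^{-16}\le su\le1$.

Each bundle is represented by a *unit* of weight $su$. Its *cost* is $s$ if $s\ge\delta h/B^9$, and 0 otherwise. A unit with $s=1$ is the block arm itself. An ordinary unit with $s>1$ is a two-state chain with the same epochs, frames and value. In each epoch it turns on with probability $(1-\eta)s\kappa p$ if off, and turns off with probability $\kappa$ if on.

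**The level programs:** For $j\ge1$, program $j$ has $F_j/D_j$ *stages* of $(1+\delta)n$ *ticks* each. An epoch lasts $d/D_j$ stages. At the start of each tick, the program chooses a set $P$ of units to probe and numbers $x,z,g\in\mathcal X$ with
$$\mathrm{cost}(P)/h+z+g\le x+6\delta. \tag{3}$$
It then sees the ordinary units in $P$, declares $gh$ idle slots, and receives three payments:

1. the amount $h\Psi_{j-1}(x)$, which stands for the reward of the lower levels;
2. $zh$ times the largest value among the sure arms and the probed ordinary units that are on (zero if none is on);
3. a *credit* for each probed rich unit, whose state is not shown.

Suppose a rich unit is probed in epoch $k$ of its frame and was last probed in epoch $k'$, with $k'=0$ for a first probe. The credit is
$$su\,\bigl(1-(1-\kappa)^{k-k'}\bigr)\,\Lambda, \tag{4}$$
where $\Lambda$ is $h$ times the expected number of later ticks before the next refresh or the end of the frame.

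For fixed probe times, the total credit is the expected income of a collector who gets $rh$ for each arm and tick in which the arm is on in a segment that was probed earlier. Therefore extra probes never reduce the total credit, and each arm contributes at most $uh$ per tick.

Program 0 has $F_0$ one-slot ticks, in each of which it idles or plays one unit. Ordinary units pay as usual. Rich units pay (4), with the current slot included in $\Lambda$.

For $x\in\mathcal X$, maximize the expected payment of program $j$ subject to an expected number of idle slots of at least $xF_j$. Divide by $F_j$ and round down to a multiple of $\delta$. This defines $\Psi_j(x)$.

**Algorithm 1: MSP**

1. For each scale and offset that is not rejected, compute $\Psi_0,\dots,\Psi_J$, their optimal strategies, and
$$V=\mathbb E\max_{x\in\mathcal X}\,[\Psi_J(x)+xW].$$
2. Keep the choice with the largest $V$, measured in the original reward units.
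3. Repeat the following cycle. Use $K$ slots to play each static arm once, which gives $W$. Choose the maximizing $x$ and run the policy $\sigma_J(x)$ of Lemma 5, by the method of Lemma 6. In its idle slots, play the best static arm that was found on.

## 3 Mathematical Characterization of MSP

We must control the loss in three passages: from the real arms to the block instance (Lemma 3), from the block instance to the programs (Lemma 4), and from the programs back to the real arms (Lemmas 5 and 6).

A policy can dispense with any set of arms by simulating them and idling instead of playing them. It loses only the reward from those arms. The next lemma gives a second simulation tool.

**Lemma 1.** *Let each arm consist of a Markov chain $Y$, which a play reveals, and a side process $Z$, independently across arms. Suppose that, given the present value of $Y$, its future is independent of the history of $(Y,Z)$. Consider a policy that sees this whole history whenever it plays the arm. An ordinary policy can imitate it, with the same joint law of actions and revealed values of $Y$.*

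*Proof.* After each play, sample the missing history from its conditional law, given the history already sampled and the value just seen. In both systems, the conditional law of the next observation of an arm depends only on its last observed value and the two observation times. The laws therefore agree, by induction over the plays. ∎

We often apply Lemma 1 with the following *thinning*. Let $X$ be a binary function of a Markov chain, and let $Y$ be a two-state chain. Suppose that whenever $Y\le X$, the conditional probabilities of being on next satisfy $q_Y\le q_X$. Multiplying the next value of $X$ by a Bernoulli$(q_Y/q_X)$ variable then realizes $Y$ as a side process with $Y\le X$.

**Lemma 2.** *A correct scale is never rejected. For every choice that is not rejected, $\Phi_j\le2R$.*

*Proof.* Suppose a rich type has mass above $B$. Then $\min\{m,d\}u>B/N$, so some $k\le d$ of its arms have $\ell\le ku\le\ell+1$. Their on-probabilities sum to at most $2(\ell+1)/R\le1/2$.

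In cycles of $2d$ slots, scan these arms and keep playing the first one found on. By (1), it stays on for $d$ slots with probability at least $1/2$. The reward per slot is at least $ku/8>1$, so the scale is not correct.

For the second claim, ordinary and sure arms pay at most $R$ per slot. Whether a rich block arm is ever played in a frame is independent of its own path in that frame. At most $\min\{m,f\}$ arms of its type are played in the frame. A rich type therefore pays at most its mass per slot in expectation, and all rich types together pay at most $\ell^3B\le R$. ∎

**Lemma 3.** *For a correct scale and some offset,*
$$\mathbb E\max_{x\in[0,1]}[\Phi_J(x)+xW]\ \ge\ \mathrm{OPT}-O(\epsilon).$$

*Proof.* Take a policy $\pi$ with average reward at least $\mathrm{OPT}-\epsilon$ over a long horizon $T$. The arms with small $r_i$ or small $r_ip_i$ contribute at most $2\epsilon$ per slot. For some offset, the other deleted arms contribute at most a fraction $\epsilon$ of the reward.

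*Old segments.* Call a segment of age $a$ *old* if $\lambda_ia>A$, with $\infty\cdot0=0$. Fix a slot $t$ and a non-abundant type. Its arms satisfy $r_ip_i\le2Ru$, so the expected reward at $t$ from its old segments is at most $2Rum\,e^{-A}$.

For a second bound, fix the age $a$ and the slot in $[t-a,t]$ in which the segment is first played. The event that arm $i$ is played in that slot, for the first time since $t-a$, is independent of its refreshes from $t-a$ onward. The probability that it is refreshed to 1 at $t-a$, and not again up to $t$, is $p_i(1-e^{-\lambda_i})e^{-\lambda_ia}$.

By (1), we have $1-e^{-\lambda_i}\le1/d$, and $e^{-\lambda_ia}\le e^{-A/2}e^{-\epsilon a/(4d)}$ for an old segment. The expected reward is thus at most
$$2Ru\,e^{-A/2}\sum_{a\ge0}\frac{a+1}{d}\,e^{-\epsilon a/(4d)}\le CRu\,d\,e^{-A/2}.$$
The smaller of the two bounds is at most $CRB\,e^{-A/2}=C/B$. Summed over all types, this is below $\epsilon$.

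*Coupling.* Shift the grid of epochs and frames uniformly at random modulo $F_J$. Construct each non-abundant block arm $Y$ from $X=X_i$ as follows.

- If $X$ is refreshed during an epoch, refresh $Y$ to the last value of $X$ in that epoch, multiplied by a Bernoulli$(p/p_i)$ coin.
- Otherwise, give $Y$ an independent extra refresh with probability $1-e^{-(\theta-\lambda_id)}$.

Then $Y$ has the required law, and $X$ is a side process in the sense of Lemma 1. So $\pi$ can be run on the block arms.

Condition on the real paths up to $t$ and on the actions of $\pi$ up to $t$. Suppose $\pi$ plays an on-segment that has age $a$ and is not old. Then $Y$ is on unless one of four events occurs:

- a frame starts in $(t-a,t]$, which has probability at most $a/f\le\epsilon$;
- $X$ is refreshed later in the present epoch, which has probability at most $\epsilon$;
- the coin is 0, which has probability at most $2\epsilon$;
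- an epoch starting in $(t-a,t]$ has an extra refresh, which by (2) has probability at most $2\gamma\lambda_ia\le2\epsilon$.

If $\lambda_i>A$, then $a=0$ and the last event is impossible. With the rounding of $r_i$, a fraction at least $1-7\epsilon$ of this reward survives.

Arms of abundant types are simulated, and the sure arm is played in their place. It is off with probability $1/N\le\epsilon$. Each static arm is frozen, during each period of level $J$, at its last value in that period. Lemma 1 applies again, and the relative loss is at most $\lambda_iF_J\le\epsilon$.

Finally, condition on the past and on the static values in a period. The block arms start afresh. Hence the expected reward in the period is at most $F_J(\Phi_J(x)+xW)$, where $x$ is the expected fraction of slots not spent on the block instance. Letting $T\to\infty$ along a sequence with a common offset completes the proof. ∎

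The next lemma is the main step. It shows that a level interacts with all faster levels, up to a small error, only through the time that it leaves to them.

**Lemma 4.** *For $0\le j\le J$ and $x_0\in\mathcal X$, we have $\Phi_j(x_0)\le\Psi_j(x_0)+5(j+1)\delta$.*

*Proof.* Let $\pi$ attain $\Phi_j(x_0)$. In a frame it plays at most $f$ arms of a type, and unplayed ordinary arms of a type are interchangeable. So we may assume that the ordinary level-$j$ arms it plays are retained ones.

Let $j\ge1$ and assume the claim for $j-1$. The case $j=0$ is treated at the end. Put $\psi=\min\{\Psi_{j-1},2R\}$, so that $\Phi_{j-1}\le\psi+5j\delta$ on $\mathcal X$. We construct a strategy for program $j$ and count only $\psi$ in place of $\Psi_{j-1}$. Its total payment is then always at most $8RF_j$.

*Step 1: accounting.* Cut the period into *pieces* of $h$ slots, with $n$ pieces per stage. Each piece contains $n$ periods of level $j-1$.

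In the $k$-th of these, let $\xi_k$ be the fraction of slots in which $\pi$ plays no lower-level arm. Let $\bar\xi_k$ be its conditional mean, given the random seed of $\pi$, the entire paths of the level-$j$ arms, and all earlier lower-level periods. Under this conditioning, $\pi$ acts as a policy for the lower levels. Their expected reward is therefore at most $F_{j-1}\Phi_{j-1}(\bar\xi_k)$.

Let $\xi$ and $\bar\xi$ be the averages over the piece, and let $x$ be the largest point of $\mathcal X$ not exceeding $(\xi-\delta)^+$. Azuma's inequality gives $\mathbb P(\bar\xi<x)\le e^{-n\delta^2/2}$. By concavity and Lemma 2, the expected lower-level reward in the piece is at most
$$h\,\mathbb E\psi(x)+(5j+1)\delta h .$$

Given the past, a play of a rich level-$j$ arm meets a new on-segment with probability $p(1-(1-\kappa)^{k-k'})$, with $k,k'$ as in (4). The segment can pay only for its remaining length. So the expected reward from these arms is at most the expected sum of the credits (4), with $s=1$ and $\Lambda$ equal to the expected number of remaining slots, the current one included.

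Define the *score* of $\pi$ as the sum of these credits, the terms $h\psi(x)$, and its reward from the ordinary and sure arms of level $j$. The score is at most $4RF_j$, and its mean is at least $F_j(\Phi_j(x_0)-(5j+1)\delta)$.

*Step 2: removing adaptivity within a piece.* For now, let every retained arm be its own unit, of cost 1. The strategy samples the seed of $\pi$, the lower-level arms and the rich arms privately. It predicts that each ordinary arm has the value last seen in its current frame, or 0 if none was seen.

Under this prediction it computes the next piece of $\pi$, and uses one tick as follows.

- $P$ is the set of ordinary and rich level-$j$ arms played in the piece.
- $x$ is as in Step 1.
- $z$ is the fraction of slots in which an ordinary or sure level-$j$ arm pays, rounded up to $\mathcal X$.
- $g$ is the fraction of idle slots, rounded up to $\mathcal X$.

If every probe agrees with the prediction, the computed piece is the true piece of $\pi$, and the strategy moves on. Otherwise it corrects the prediction and repeats the piece, with the same private samples. Ticks left at the end of a stage are declared idle, with $x=g=1$. At most $2f$ rich arms of a type are probed in a frame, so they can be assigned to retained arms at their first probes.

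Each arm causes at most one repetition per stage, and only if it has been seen on in its current frame. If the number of arms seen on in their current frames reaches $\delta n/2$, the strategy *gives up* and declares all remaining ticks idle.

The number of retained ordinary arms that are ever on in their current frames is a sum of independent indicators. Its mean is at most $\ell^2\cdot2\ell^5N\le\delta n/12$. By the Chernoff bound, the probability of giving up is at most $B\,2^{-\delta n/2}$.

Before giving up, fewer than $\delta h$ arms are predicted to be on. Only their slots are counted in both $P$ and $z$. Hence
$$|P|/h+z+g\le\xi+3\delta\le x+5\delta .$$

The $k$-th piece of a stage is finished by tick $k+\delta n/2$, so at least $n-k+1$ ticks of the stage follow. The credits of the final attempts alone are thus at least those in the score, and further probes only increase the total.

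The expected payment is therefore at least the expected score minus $\delta F_j$. On every path, the declared idle slots exceed those of $\pi$ by at least $\delta F_j/2$.

*Step 3: probing in bundles.* Simulate the discarded arms. This loses at most $4\ell^2\eta RF_j$.

The *record* of an arm is the epoch of its last probe in the current frame, together with the value seen. The value is taken to be 0 for rich or unprobed arms. Arms with the same type and record have the same conditional law and the same credits. We may therefore choose which of them serve the probes requested in Step 2.

Call a bundle *intact* if its members share one record, with value 0. For each type and record, serve the requests by whole intact bundles as far as possible. Serve the rest from non-intact bundles, and then from one further intact bundle if necessary. Give up, as before, if $\delta n/2$ of the serving arms have been seen on in their current frames.

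Each tick splits at most one intact bundle per type and record. The number of non-intact bundles is thus at most $B\ell^2(N+1)+\delta n/2\le B^2$.

Now probe every bundle that contains a serving arm, and ignore the extra observations. Since $s-1\le\eta h$, the added cost per tick is at most $B^2\eta h\le\delta h$. So (3) holds. The total loss in this step is below $\delta F_j$.

*Step 4: replacing bundles by units.* When an ordinary unit with $s>1$ turns on, give it a uniform label in $\{1,\dots,s\}$. Regard that member as on and the other members as off. By Lemma 1, the strategy can use the labels.

Couple this process with the $s$ independent block arms, one epoch at a time. If all members are off, the two processes separate with probability at most $\eta sp$. If one member is on, they separate with probability at most $sp\le\eta$. The unit is on in a given epoch with probability at most $Nsp$. Hence they separate within a frame with probability at most $2N^2\eta sp$.

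Summed over all bundles and frames, this probability is at most $4\ell^2N^2B^2\eta\le B^{-4}$. The expected payment falls by at most $8RB^{-4}F_j\le\delta F_j$. The expected idle count falls by less than the surplus $\delta F_j/2$ from Step 2.

The four steps and the rounding of $\Psi_j$ each cost at most $\delta$, which proves the induction step.

For $j=0$, the program runs $\pi$ slot by slot with simulated rich arms. The bound on rich rewards in Step 1 applies unchanged. The only losses come from the discarded arms and the rounding, and each is at most $\delta$. ∎

The programs use slightly more time than is available. We obtain that time by slowing the clock, which the margin in (2) permits. Define
$$\rho_0=1,\qquad\rho_j=(1+\delta)(\rho_{j-1}+11\delta).$$
Then $\rho_J\le e^{13/\ell}\le1+\gamma$. A *stretched* block arm of level $j$ has the same transitions as before. Its epochs last $\rho_jd$ slots, and its frames occupy predetermined disjoint intervals. In the next two lemmas, abundant types keep their own arms and no sure arms are available.

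**Lemma 5.** *For each $x_0\in\mathcal X$, there is a policy $\sigma_j(x_0)$ of length $\rho_jF_j$ for the stretched arms of levels $0,\dots,j$. Its expected number of idle slots is at least $(x_0-\delta)F_j$, and its expected reward is at least*
$$(1-3\epsilon)(1-\delta)^{2j+1}F_j\Psi_j(x_0).$$

*Proof.* We execute an optimal strategy of program $j$. For $j=0$ it is played slot by slot, and only the last part of the proof is needed.

*Lower levels.* A tick consists of $n$ intervals of length $\rho_{j-1}F_{j-1}$, followed by $11\delta h$ spare slots. If the program chooses $x$, run $\sigma_{j-1}(x)$ in each interval. Stop starting new runs once they have used more than $(\rho_{j-1}-x+2\delta)h$ slots.

The runs are independent. Each uses at most $2F_{j-1}$ slots, and at most $(\rho_{j-1}-x+\delta)F_{j-1}$ in expectation. By Hoeffding's inequality, each run is started with probability at least $1-e^{-n\delta^2/2}\ge1-\delta$, independently of its own reward. On every path, the runs leave at least $(x-3\delta)h$ slots free.

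*Units.* With $10\delta h$ of the spare slots, there are at least $(x+7\delta)h$ free slots. The bundles of cost 0 contain at most $\delta h$ arms in total. By (3), we can first play every arm of every bundle in $P$, then exploit for $zh$ slots, and still idle for $gh$ slots.

From any state, an ordinary bundle with $s>1$ has an on member in the next epoch with probability at least $1-(1-\kappa p)^s\ge(1-\eta)s\kappa p$. If it has one now, this probability is also at least $1-\kappa$. So thinning and Lemma 1 realize the unit in such a way that, whenever the unit is on, some member is on. That member is the one exploited.

*Sure arms.* For each abundant type, scan $\lceil\ln(1/\epsilon)/(\kappa p)\rceil$ fixed arms once per epoch. Here $\epsilon/4\le\kappa\le2\epsilon$, so their number is at most $C\min\{m,f\}/\ell^5$. Spread over the ticks, all these scans need at most $\ell^2(CNh/\ell^5+1)\le\delta h$ slots per tick. They fit in the remaining spare slots.

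In place of the sure arm, play an arm found on in the preceding epoch. Such an arm exists and is still on with probability at least $1-3\epsilon$, independently of the program's choices.

*Rich arms.* If a rich level-$j$ arm is found on, abandon everything else and play it until $\sigma_j(x_0)$ ends. The probability that any retained rich arm of this level is ever on during the run is at most $\ell^2\cdot(2B/R)\cdot B\le\delta$.

The uninterrupted run does not depend on the states of these arms. Hence a fraction at least $1-\delta$ of its expected idle slots and other rewards survives.

Now fix one rich arm. With probability at least $1-\delta$, independently of this arm and of the uninterrupted run, no other retained rich arm is ever on. In that event we receive at least the collector's income for this arm, whose expectation is its credit.

Lower-level rewards thus acquire a factor $(1-\delta)^2$. Level-$j$ rewards acquire a factor at least $(1-3\epsilon)(1-\delta)$. The claim follows by induction. ∎

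**Lemma 6.** *A policy for the stretched block arms can be run on the real arms with the same law of actions and at least $1-2\epsilon$ times the expected reward.*

*Proof.* Consider $X_i$ at the first slots of its epochs. Within a frame, the refresh probability between two such slots is $\kappa'=1-e^{-\lambda_i\rho_jd}$. The choice of $\kappa$ gives $(1-\epsilon)\kappa\le\kappa'\le\kappa$. Hence
$$\kappa p\le\kappa'p_i,\qquad 1-\kappa(1-p)\le1-\kappa'(1-p_i).$$
Between frames the spacing may be longer. There only the first inequality is needed, and it still holds.

Thinning therefore realizes the block arm below these values of $X_i$, and Lemma 1 lets the policy observe it. When the block arm is on, $X_i$ was on at the start of the epoch. By (1), it is still on at the play with probability at least $1-2\epsilon$, conditionally on the block values on which the action depends. ∎

**Theorem 1.** *For every $\epsilon_0>0$, MSP with a suitable $\epsilon$ produces a policy with*
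$$\liminf_{T\to\infty}\frac1T\,\mathbb E[\text{reward in slots }1,\dots,T]\ \ge\ (1-\epsilon_0)\,\mathrm{OPT}.$$
*For an input of length $L$, the time to compute the policy and its expected computation per slot are both at most $C(\epsilon_0)\,L^{O(1)}$.*

*Proof.* Taking $x=1$ shows that $\mathbb EW\le V$. Take a correct scale, which Lemma 2 shows is not rejected, and the offset of Lemma 3. Rounding $x$ down to $\mathcal X$ and applying Lemma 4 gives
$$\mathrm{OPT}-O(\epsilon)\le(1+\delta)V+5\ell\delta .$$
So the selected choice has $V\ge(1-O(\epsilon))\mathrm{OPT}$.

Lemmas 5 and 6 hold for every choice that is not rejected. A cycle has length $K+\rho_JF_J\le(1+2\epsilon)F_J$. Cycles start at deterministic times and use no earlier observations, so each sees stationary arms.

A static arm found on stays on throughout the cycle with probability at least $1-\epsilon$, independently of the other arms. The expected reward of a cycle is therefore at least
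$$(1-O(\epsilon))F_J\,\mathbb E[\Psi_J(x)+(x-\delta)W]\ge(1-O(\epsilon))F_JV .$$
Choosing $\epsilon$ as a small multiple of $\epsilon_0$ proves the reward bound.

It remains to bound the running time. A unit is described by $d$, $\kappa$, its weight, its cost, whether $s=1$, and its value if it is ordinary. Together with its record, this gives at most $C\log^7\ell$ classes in a level.

The state of a program is the tick and the number of units in each class. An action specifies how many units to probe from each class, together with $x,z,g$. All counts are at most $B^9$. Hence the numbers of states and actions are at most
$$\exp(C\log^8\ell)\le CK,$$
with a larger $C$ on the right.

A finite-horizon decision process with an expectation constraint is a linear program in its state-action probabilities [20]. Here its coefficients are rationals of polynomial length. There are at most $C\ell^4$ such programs over all scales, offsets, levels and points of $\mathcal X$. The variable $W$ takes at most $K+1$ values, so $V$ is computed directly.

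During execution, Lemma 1 only requires sampling paths of two-state chains between observed values. These paths lie within one cycle, which has polynomial length. ∎

## 4 Case-Study: RAT Selection with Many Links

**System Model:** A user can connect through one of $K$ links, each consisting of an access point and a band. Link $i$ has mean throughput $r_i$ when clear and zero when blocked. In each slot it clears with probability $\alpha_i>0$ or becomes blocked with probability $\beta_i$, independently of the other links. We assume $\alpha_i+\beta_i\le1$, as in [13]. The user learns the state of the link that it selects.

This is the setting of Section 2, with
$$1-e^{-\lambda_i}=\alpha_i+\beta_i,\qquad p_i=\frac{\alpha_i}{\alpha_i+\beta_i}.$$
A sub-6GHz link that is never blocked has $p_i=1$. Theorem 1 gives a $1-\epsilon_0$ fraction of the optimal throughput for any mixture of fast and slow blockages.

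**Characterization of the Exact Problem:** Unless $\mathrm P=\mathrm{NP}$, the optimal throughput cannot be computed exactly in polynomial time.

**Theorem 2.** *Deciding whether $\mathrm{OPT}$ is at least a given rational number is NP-hard.*

*Proof.* The following problem is NP-complete [19]: given integers $q_1,\dots,q_k\ge2$ in binary, decide whether there are pairwise disjoint progressions $o_i+q_i\mathbb Z$. Let $Q=\prod_iq_i$, $M=2^{10}kQ^4$ and $p=1/(2^{10}kMQ^3)$.

Arm 0 always pays 1. For $1\le i\le k$, set $1-e^{-\lambda_i}=1/q_i$, $p_i=p$ and $r_i=c_i/(pq_i)$, where
$$1/c_i=1-(1+\lambda_iq_i)e^{-\lambda_iq_i}.$$
Since $1\le\lambda_iq_i\le\ln4$, we have $2\le c_i\le4$.

A play of arm $i$ after a gap of $a$ slots meets a new on-segment with probability $p(1-e^{-\lambda_ia})$. That segment has expected remaining length $q_i$. Credit the play with $g_i(a)=c_i(1-e^{-\lambda_ia})$, a first play with $c_i$, and a play of arm 0 with 1. As in Lemma 4, the expected reward is at most the expected credit.

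By the choice of $c_i$, the tangent to $g_i$ at $q_i$ has the form $1+\mu_ia$. On $[q_i-1,q_i+1]$ we have $-g_i''\ge1/(4q_i^2)$. By concavity, every integer $a\ge1$ satisfies
$$g_i(a)\le1+\mu_ia-\frac{|a-q_i|}{8Q^2}.$$
Put $U=1+\sum_i\mu_i$, and add dummy plays of each arm at times $0$ and $T+1$. Up to a term independent of $T$, the credit of any schedule is at most
$$UT-\frac1{8Q^2}\sum_{\text{gaps}}|a-q_i| .$$

*If disjoint progressions do not exist,* every window of $Q$ consecutive slots meets a gap with $a\ne q_i$. Otherwise the plays in that window would define such progressions. Partition time into such windows. A gap with $a\ne q_i$ meets at most $a/Q+2\le4|a-q_i|$ of them. Hence
$$\mathrm{OPT}\le U-\frac1{32Q^3}.$$

*If they exist,* follow them in cycles of $M$ slots and play arm 0 in the other slots. The credit of a cycle is at least $UM$, which also shows that $U\le4$. When an arm $i\ge1$ is found on, keep playing it until the cycle ends.

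Cutting segments at the end of the cycle loses at most $4\sum_iq_i$ of the credit. The probability that any arm $i\ge1$ is on during the cycle is at most $kMp$. The argument for rich arms in Lemma 5 then gives
$$\mathrm{OPT}\ge(1-kMp)\Bigl(U-\frac{4kQ}{M}\Bigr)\ge U-\frac1{128Q^3}.$$

Replacing the $c_i$ and the threshold $U-1/(64Q^3)$ by rational approximations with $O(\log Q)$ bits preserves the separation. ∎

## 5 Conclusion

We have shown that the optimal long-run reward of a bandit with independent two-state arms and Poisson changes can be approached to any fixed accuracy in polynomial time, although computing it exactly is NP-hard. This improves the guarantee of one half in [13] to $1-\epsilon$.

The constant $C(\epsilon)$ is very large, so MSP shows what is achievable in polynomial time but is not a practical scheduler. Lemma 1 relies on exact observation of the played state. Extending the result to states seen through noise, as in [1], and to correlated blockages remains open.
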